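# Arbitrarily slow convergence in the central limit theorem for randomly truncated stochastic algorithms in dimension two and higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Robbins–Monro algorithm with random truncations is asymptotically normal however fast its mean field grows. We show that in dimension $d\ge2$ this theorem admits no rate of convergence and no moment bound, even for smooth strongly convex potentials and additive standard Gaussian noise. Given gains $\gamma/(n+1)^\alpha$ with $1/2<\alpha\le1$, any truncation sets and any sequence $\varepsilon_n\to0$, we construct such a potential for which, for all large $n$, the iterate and its Polyak–Ruppert average are both at distance at least $1$ from the root with probability at least $\varepsilon_n$. The dimension is optimal. For $d=1$, in the same class of problems and under the assumptions of the central limit theorem, all normalized moments converge if the truncation radii grow at most geometrically (at most linearly when $\alpha=1$).

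## 1 Introduction

The procedure of Robbins and Monro (1951) approximates the zero $x^\star$ of a function $u$ by
$$X_{n+1}=X_n-\gamma_{n+1}\big(u(X_n)+\xi_{n+1}\big).\tag{1}$$
It can explode when $u$ grows faster than linearly. The remedy of Chen and Zhu (1986) is to restart it whenever it leaves a compact set, and to enlarge the set at each restart. No knowledge of the growth of $u$ is needed. Extending results in Chen (2002), Lelong (2008, 2013) proved almost sure convergence and asymptotic normality under local assumptions, with no restriction on the growth of $u$ or of the compact sets.

For globally Lipschitz fields more is known. There are mean square bounds (Moulines and Bach, 2011), and the normalized second moments converge (Borkar et al., 2021). Moment bounds are also the starting point of quantitative normal approximations such as that of Kong and Srikant (2026). For an algorithm restarted in one fixed compact set known to contain the root, Gerencsér (1992) obtained the expected rate in every $L^p$. By contrast, Lelong (2013, Lemma 3.1) bounds the normalized second moment only on an event of probability close to one. One may ask whether this localization can be removed, at least when the noise is Gaussian and $u$ is the gradient of a smooth strongly convex function.

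We prove that it cannot when $d\ge2$, whatever the compact sets. The probability of an error of size one can tend to zero more slowly than any prescribed sequence.

The reason is that truncation detects explosion but not bounded oscillation. Since $\alpha>1/2$, a bounded part of the plane has room for disjoint discs, one for each large $n$, of radius much larger than $\gamma_n$. We arrange them on two opposite sides of the root. We then build a convex potential whose gradient step at time $n$ contracts the $n$-th disc into the next one, so that the oscillation survives the noise. On the line we prove that the noise destroys such oscillations quickly.

Section 2 states the results and compares them with earlier examples. The proofs are in Section 3, and two auxiliary facts are in the appendix.

## 2 Limits of the CLT for randomly truncated stochastic algorithms

Let $(K_j)_{j\ge0}$ be compact sets with $K_j\subset\operatorname{int}K_{j+1}$ and $\bigcup_jK_j=\mathbb R^d$. Let $\gamma_n=\gamma/(n+1)^\alpha$, where $\gamma>0$ and $1/2<\alpha\le1$. Starting from a deterministic $X_0$ and $\sigma_0=0$, set
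$$
X_{n+\frac12}=X_n-\gamma_{n+1}\big(u(X_n)+\xi_{n+1}\big),\qquad
(X_{n+1},\sigma_{n+1})=\begin{cases}(X_{n+\frac12},\sigma_n)&\text{if }X_{n+\frac12}\in K_{\sigma_n},\\ (X_0,\sigma_n+1)&\text{otherwise.}\end{cases}\tag{2}
$$
We write $\mathcal F_n=\sigma(\xi_1,\dots,\xi_n)$, $\sigma_\infty=\lim_n\sigma_n$, and
$$\Delta_n=\frac{X_n-x^\star}{\sqrt{\gamma_n}},\qquad \bar X_n=\frac1n\sum_{k=1}^nX_k .$$

### 2.1 Hypotheses

**(H1)** $u=\nabla f$, where $f$ is $C^\infty$, $\nabla^2f\ge I$ on $\mathbb R^d$, and the minimizer $x^\star$ lies in $\operatorname{int}K_0$. We put $A=\nabla^2f(x^\star)$.

**(H2)** The $\xi_n$ are independent with law $\mathcal N(0,I)$.

**(H3)** If $\alpha=1$, the matrix $2\gamma A-I$ is positive definite.

The last hypothesis is used only in dimension one.

**(H4)** The radii $r_j=\max\{|x|:x\in K_j\}$ satisfy $\log r_j=O(j)$ if $\alpha<1$, and $r_j=O(j)$ if $\alpha=1$.

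**Remark 1.** Hypotheses (H1)–(H3) imply those of Lelong (2008, Theorem 1) and Lelong (2013, Theorems 2.1 and 2.2). Under them, almost surely $\sigma_\infty<\infty$ and $X_n\to x^\star$. Moreover $\Delta_n$ converges in law to $Z\sim\mathcal N(0,V)$, where $V=(2A)^{-1}$ if $\alpha<1$ and $V=\gamma(2\gamma A-I)^{-1}$ if $\alpha=1$.

### 2.2 Main results

**A lower bound for $d\ge2$**

**Theorem 2.1.** *Let $d\ge2$ and assume (H2). Fix the gains, the sets $(K_j)$, the point $X_0$, a point $x^\star\in\operatorname{int}K_0$, a symmetric matrix $A\ge I$, and a closed ball $B$ containing $X_0$ and $x^\star$ in its interior. For every sequence $\varepsilon_n\to0$ there is a function $f$ satisfying (H1), equal to $\frac12(x-x^\star)\cdot A(x-x^\star)$ on $B$, such that*
$$\mathbb P\big(|X_n-x^\star|\ge1\ \text{ and }\ |\bar X_n-x^\star|\ge1\big)\ge\varepsilon_n\qquad\text{for all large }n.$$

**Corollary 2.2.** *In the same setting assume (H3), and let $\varphi:[0,\infty)\to(0,\infty)$ be nondecreasing and unbounded. Then $f$ can be chosen so that $\Delta_n\to Z$ in law, while $\mathbb E\,\varphi(|\Delta_n|)\to\infty$ and*
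$$\sup_{r>0}\big|\mathbb P(|\Delta_n|\ge r)-\mathbb P(|Z|\ge r)\big|\ge\varepsilon_n\qquad\text{for all large }n.$$

Indeed, the law of $Z$ is fixed before $f$ is chosen. It is therefore enough to apply Theorem 2.1 to the sequence $|\varepsilon_n|+\mathbb P(|Z|\ge\gamma_n^{-1/2})+\varphi(\gamma_n^{-1/2})^{-1/2}$.

**An upper bound for $d=1$**

**Theorem 2.3.** *Let $d=1$ and assume (H1), (H2) and (H4). For all $\eta,s>0$,*
$$\mathbb P\Big(\sup_{k\ge n}|X_k-x^\star|>\eta\Big)=O(n^{-s}).$$
*If (H3) also holds, then $\mathbb E|\Delta_n|^p\to\mathbb E|Z|^p$ for every $p>0$.*

### 2.3 Discussion around the assumptions and earlier examples

The closest counterexamples known to us concern untruncated recursions. Borkar et al. (2021) give a linear recursion, driven by an M/M/1 queue, which converges almost surely while its second moment diverges. Li and Wu (2026) obtain Gaussian limits without stationary moments for constant-step stochastic gradient descent. Both rely on dependent, multiplicative noise. In Theorem 2.1 the noise is independent, additive and Gaussian, the algorithm is stabilized, and every rate is excluded.

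Several ingredients have precedents. Rare entries into a region where an explicit step overshoots cause the divergence of Euler's scheme in Hutzenthaler, Jentzen and Kloeden (2011). Patel and Berahas (2022) tailor nonconvex functions to diminishing steps so that gradient descent diverges. Their bad orbits escape to infinity and would trigger a truncation, whereas ours must remain bounded. Prescribing an orbit through a maximum of functions, one for each step, is classical in optimization; see Harvey et al. (2019). Bolte and Pauwels (2020) construct smooth convex planar counterexamples for several deterministic methods.

**Remark 2.** The function $f$ in Theorem 2.1 depends on the gains, on $(K_j)$ and on $(\varepsilon_n)$. The theorem is asymptotic and does not say how large $n$ must be. Its proof applies unchanged to any i.i.d. noise with full support and a finite moment of order greater than $2/(2\alpha-1)$, on taking $\beta$ below close enough to $1/2$. It does not cover the variant of Andrieu, Moulines and Priouret (2005), which also restarts after a long increment. We do not claim that (H4) is optimal.

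## 3 Proofs of Theorems 2.1 and 2.3

We first state three lemmas and deduce the theorems. The lemmas are proved in Section 3.2.

### 3.1 Technical lemmas

Fix $\beta\in(1/2,\alpha)$ and put $\delta_n=n^{-\beta}$ and $\lambda_n=1/\gamma_{n+1}$. The first lemma builds a trap of a given radius which can operate for as long as we wish.

**Lemma 3.1.** *Let $R>0$ and let $e,e'$ be orthogonal unit vectors of $\mathbb R^d$. There are points $x_n$ and quadratic polynomials $q_n$, defined for large $n$, with $x_n+x_{n+1}\to0$ and $\nabla^2q_n=\frac12\lambda_nI$, which have the following properties. Let $C_n$ be the closed ball of center $x_n$ and radius $\delta_n$. Then $\min_{C_n}q_n\to\infty$, and for all sufficiently large $m$ and $n$:*

1. *$x-\gamma_{n+1}\nabla q_n(x)=x_{n+1}+\frac12(x-x_n)$ for all $x$;*
2. *$q_n>q_m$ on $C_n$ if $m\ne n$;*
3. *$C_n\subset\{R/2\le|x|\le R,\ |x\cdot e'|\le R/40\}$;*
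4. *$q_n\le-1$ on $\Omega=\{|x|\le R/2\}\cup\{|x|\le2R,\ |x\cdot e|\le R/20\}$.*

The other two lemmas concern $d=1$ and assume (H1), (H2) and (H4). In that case we translate so that $x^\star=0$. Then $u$ is increasing and $u(x)/x\ge1$. Fix $\eta\in(0,1]$ with $[-2\eta,2\eta]\subset K_0$, and put $a_0=|X_0|+5$. We replace $r_j$ by an upper bound $C^{j+1}$ if $\alpha<1$, or $C(j+1)$ if $\alpha=1$, chosen so that $\sup_k|X_k|\le r_{\sigma_\infty}$. A sequence of events is called *negligible* if its probabilities are $O(n^{-s})$ for every $s$.

Write
$$S_{k,l}=\sum_{i=k+1}^l\gamma_i\xi_i,\qquad\Gamma_{k,l}=\sum_{i=k+1}^l\gamma_i,\qquad \ell_k=\lceil\gamma_k^{-1/2}\rceil,$$
and define the events
$$G_m=\big\{|S_{k,l}|\le\sqrt{\gamma_k}+\tfrac\eta2\Gamma_{k,l}\ \text{ for all }l>k\ge m\big\},$$
$$N_k=\big\{|S_{k,l}|\le4\Gamma_{k,l}\ \text{ for }k<l\le k+\ell_k\big\}.$$
Proposition A.2, with $(h,v)=(\sqrt{\gamma_k},\eta/2)$ and with $(h,v)=(2\gamma_{k+1},2)$, gives
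$$\mathbb P(G_m^c)\le Ce^{-cm^{1/4}},\qquad\mathbb P(N_k^c)\le2e^{-8}.\tag{3}$$
An interval $[a,b]\supset[-a_0,a_0]$ is called *calm from time $k$* if, for all $i>k$,
$$x-\gamma_iu(x)\ge a+1\ \text{ on }[0,b],\qquad x-\gamma_iu(x)\le b-1\ \text{ on }[a,0].$$

**Lemma 3.2.** *Let $k$ be large and let $J$ be calm from time $k$. On $G_k\cap N_k\cap\{X_k\in J\}$, we have $X_l\in J$ for all $l\ge k$. Moreover, $\mathbb P(\sigma_\infty\ge j)\le Ce^{-cj^{5/4}}$ for all $j$.*

**Lemma 3.3.** *Let $D_n=r_{\lceil(\log n)^{9/10}\rceil}$. Outside a negligible event, $|X_k|\le D_n$ and $|u(X_k)|\le n^2$ for all $k\ge n^5$.*

**Proof of Theorem 2.1.** Translate all the data so that $|x^\star|=2$, and let $g_0(x)=\frac12(x-x^\star)\cdot A(x-x^\star)$. Choose $R_0\ge3$ with $B\subset\{|x|\le R_0\}$, and set $R_i=2^iR_0$.

Let $e_1,e_2$ be the first two coordinate vectors. For $i\ge1$, apply Lemma 3.1 with $R=R_i$, taking $(e,e')=(e_1,e_2)$ for odd $i$ and $(e,e')=(e_2,e_1)$ for even $i$. Denote the resulting objects by $x^i_n$, $q^i_n$, $C^i_n$ and $\Omega_i$. By property 3, for large $n$,
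$$C_n^i\subset\Omega_h\qquad\text{if }h=i-1\ge1\text{ or }h>i.\tag{4}$$
The case $h=i-1$ is the reason for alternating the directions. It lets us fix the entrance to trap $i$ before the duration of trap $i-1$.

For an integer $\nu_i$, let $\mathcal E_i$ be the event on which
$$\begin{aligned}
&X_0-\gamma_n(\nabla g_0(X_0)+\xi_n)\notin K_{n-1}&&\text{for }1\le n<\nu_i,\\
&X_0-\gamma_n(\nabla g_0(X_0)+\xi_n)\in C^i_n&&\text{for }n=\nu_i,\\
&\gamma_{n+1}|\xi_{n+1}|\le\delta_n/4&&\text{for }n\ge\nu_i.
\end{aligned}$$
These conditions are independent and each has positive probability. Since $\beta<\alpha$, their failure probabilities are summable. Hence $\mathbb P(\mathcal E_i)>0$. The event $\mathcal E_i$ does not depend on the function $f$ that we are about to construct.

We choose integers $\nu_1,L_1,\nu_2,L_2,\dots$ in this order, with $L_0=0$. First take $\nu_i$ so large that the following hold.

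* Properties 1–4 hold for $m,n\ge\nu_i$. For these $n$, also $\lambda_n\ge2$ and $\delta_{n+1}\ge\frac34\delta_n$.
* $K_{\nu_i-1}\supset\{|x|\le R_i\}$.
* For all $n\ge\nu_i$, $\min_{C^i_n}q^i_n$ exceeds by at least $1$ the maxima over $\{|x|\le R_i\}$ of $g_0$ and of all $q^h_m$ with $h\le i-2$ and $\nu_h\le m\le L_{h+1}$.

The last condition involves finitely many functions, all already chosen. Next take $L_i>\max(\nu_i,L_{i-1})$ such that, for all $n\ge L_i$,
$$\varepsilon_n\le\mathbb P(\mathcal E_i),\qquad \nu_i|X_0|+\Big|\sum_{m=\nu_i}^nx^i_m\Big|+\sum_{m=\nu_i}^n\delta_m\le n.\tag{5}$$
This is possible because $(x^i_m)_m$ is bounded and $x_m^i+x_{m+1}^i\to0$.

Consider the pair $(g_0,B)$ and the pairs $(q^i_n,C^i_n)$ for $i\ge1$ and $\nu_i\le n\le L_{i+1}$. All these functions have Hessian at least $I$, and they compare as follows.

* On $C_n^i$, the function $q^i_n$ is strictly larger than the finitely many other functions of trap $i$, by property 2.
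* On $C^i_n$, it exceeds every remaining function by at least $1$, by the choice of $\nu_i$, property 4 and (4).
* On $\{|x|\le R_i/2\}$, which contains $B$, every function of trap $i$ is at most $-1\le g_0-1$.

Proposition A.1 therefore gives a $C^\infty$ function $f$ with $\nabla^2f\ge I$, equal to $g_0$ on $B$ and to $q^i_n$ on each selected ball $C^i_n$. By continuity, the gradients also agree on these closed balls.

Run (2) with $u=\nabla f$. On $\mathcal E_i$, the first $\nu_i-1$ steps are truncated and $X_{\nu_i}\in C^i_{\nu_i}$. If $X_n\in C^i_n$ with $\nu_i\le n<L_{i+1}$, property 1 gives
$$|X_{n+\frac12}-x^i_{n+1}|\le\tfrac12\delta_n+\tfrac14\delta_n\le\delta_{n+1}.$$
This step is not truncated, since $C^i_{n+1}\subset K_{\nu_i-1}$. Thus, on $\mathcal E_i$, we have $X_n\in C_n^i$ for $\nu_i\le n\le L_{i+1}$.

Let $L_i\le n\le L_{i+1}$. On $\mathcal E_i$ we have $|X_n|\ge R_i/2\ge3$, and $|\bar X_n|\le1$ by (5). As $|x^\star|=2$, both points are at distance at least $1$ from $x^\star$. Finally $\mathbb P(\mathcal E_i)\ge\varepsilon_n$, and the intervals $[L_i,L_{i+1}]$ cover all $n\ge L_1$. ∎

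**Proof of Theorem 2.3.** Let $n$ be large. We work on the intersection of $G_{n^5}$ with the event given by Lemma 3.3. Since $5\alpha>2$, the increments $X_{k+\frac12}-X_k$ are then $o(1)$ as $n\to\infty$, uniformly in $k\ge n^5$.

Let $l>i\ge n^5$, and suppose that no truncation occurs at times $i+1,\dots,l-1$. We claim that
$$|X_{l-\frac12}|\le\max\big(2\eta,\ |X_i|+\eta-\tfrac\eta2\Gamma_{i,l}\big).\tag{6}$$
Suppose for instance that $X_{l-\frac12}>2\eta$, so that $X_{l-1}\ge\eta$. Let $i'\ge i$ be the least index such that $X_{i'},\dots,X_{l-1}$ are all at least $\eta$. Since $u\ge\eta$ at these points,
$$X_{l-\frac12}\le X_{i'}+\sqrt{\gamma_{i'}}-\tfrac\eta2\Gamma_{i',l}.$$
If $i'>i$, then $X_{i'}\le\eta+o(1)$, which contradicts $X_{l-\frac12}>2\eta$. So $i'=i$, and (6) follows.

Cut the path after time $n^5$ into stretches at the truncation times. By (6), a stretch starting at time $i$ stays forever in $[-2\eta,2\eta]\subset K_0$ if it lasts until $\Gamma_{i,l}\ge2D_n/\eta$. Choose $j_0$ with $K_{j_0}\supset[-a_0,a_0]$. Again by (6), a stretch starting from $X_0$ with truncation index at least $j_0$ never ends. So there are at most $j_0+2$ stretches.

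By (H4), $\Gamma_{n^5,n^6}/D_n\to\infty$. Hence the event
$$W_m=\{|X_k|\le2\eta\text{ and }\sigma_{k+1}=\sigma_k\text{ for all }k\ge m\}$$
occurs for $m=n^6$. These events increase with $m$, so $(W_m^c)_m$ is negligible. As $\eta$ can be taken arbitrarily small, the first assertion follows.

Now assume (H3). Choose $\mu\in(0,A)$, with $2\gamma\mu>1$ if $\alpha=1$. Take $\eta$ so small that $\mu\le u'\le2A$ on $[-2\eta,2\eta]$. Let $m=\lceil n^\theta\rceil$ with $\theta\in(0,1)$. For $k\ge m$, put $Y_k=X_k$ if $\sigma_k=\sigma_m$ and $|X_m|,\dots,|X_k|\le2\eta$, and put $Y_k=0$ otherwise. For large $n$,
$$|Y_{k+1}|\le|Y_k-\gamma_{k+1}u(Y_k)-\gamma_{k+1}\xi_{k+1}|,\qquad |Y_k-\gamma_{k+1}u(Y_k)|\le(1-\mu\gamma_{k+1})|Y_k|.$$

Let $p\ge2$. Gaussian hypercontractivity, applied to an affine function, gives $\|y+t\xi_1\|_p^2\le y^2+(p-1)t^2$ for real $y,t$. By conditioning and Minkowski's inequality, $y_k=\|Y_k\|_p^2$ satisfies
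$$y_{k+1}\le(1-\mu\gamma_{k+1})^2y_k+(p-1)\gamma_{k+1}^2.$$
We have $\gamma_k/\gamma_{k+1}=1+\alpha/k+O(k^{-2})$, and $2\mu\gamma_{k+1}-\alpha/k\ge c\gamma_k$ for large $k$. So for large $C$ the sequence $C\gamma_k$ eventually satisfies the reverse recursive inequality. Therefore
$$y_n\le C\gamma_n+4\eta^2e^{-2\mu\Gamma_{m,n}},$$
which is $O(\gamma_n)$ if $\theta$ is small enough. Finally, by Lemma 3.2, $r_{\sigma_\infty}$ has moments of all orders, and so
$$\mathbb E|X_n|^p\le y_n^{p/2}+\big(\mathbb E\,r_{\sigma_\infty}^{2p}\big)^{1/2}\,\mathbb P(W_m^c)^{1/2}=O(\gamma_n^{p/2}).$$
Thus $(\Delta_n)$ is bounded in every $L^p$, and its moments converge by Remark 1. ∎

### 3.2 Proofs of the lemmas

#### 3.2.1 Proof of Lemma 3.1

**Step 1: the path.** Since $\beta>1/2$, we can choose $\tau$ with $2<\tau<3/(2-\beta)$. Note that $\tau<3$. Put
$$n_k=\lfloor k^\tau\rfloor,\qquad I_k=\{n_k,\dots,n_{k+1}-1\},\qquad \omega_k=\frac{R}{25(|I_k|-1)},\qquad\rho_k=R-\sum_{l\ge k}\omega_l .$$
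We only use $k\ge k_0$, where $\rho_{k_0}>0$. Uniformly in $n\in I_k$,
$$\omega_k\sim\frac{R}{25\tau}k^{1-\tau},\qquad\lambda_n\sim\frac{k^{\tau\alpha}}\gamma,\qquad k\omega_k\to0,\qquad\delta_n=o(k\omega_k^2).\tag{7}$$
The last relation holds because $\tau(2-\beta)<3$. In particular $\delta_n=o(\omega_k)$.

For $n\in I_k$, define
$$z_n=\rho_k(\cos\phi_n\,e+\sin\phi_n\,e'),\qquad\phi_n=\frac{(-1)^k}{50}\Big(\frac{2(n-n_k)}{|I_k|-1}-1\Big).$$
The path runs along an arc of radius $\rho_k$ with angular step $\omega_k/R$. It then moves radially outward by $\omega_k$ and runs back along the next arc.

In what follows $n\in I_k$, $m\in I_l$, and $\omega=\max(\omega_k,\omega_l)$. All $o(1)$ terms are uniform as $\min(m,n)\to\infty$. We have
$$|z_{n+1}-z_n|\le\omega_k,\qquad|z_n-z_m|\ge(1-o(1))\,\omega\quad\text{for }m\ne n.\tag{8}$$
For $k=l$ the second bound is an estimate of a chord. For $k\ne l$ it follows from $|\rho_k-\rho_l|\ge\omega_{\min(k,l)}$ and (7).

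Set
$$x_n=(-1)^nz_n,\qquad c_n=\tfrac13(x_n-2x_{n+1})=\tfrac{(-1)^n}3(z_n+2z_{n+1}).$$
Then $x_n+x_{n+1}\to0$. Property 3 holds because $|\phi_n|\le1/50$, $\rho_k\to R$ and $\delta_n<\omega_k<R-\rho_k$.

**Step 2: the polynomials.** Let $t_{k_0}=0$ and $t_{k+1}=t_k+\lambda_{n_{k+1}}(\rho_{k+1}^2-\rho_k^2)$. For $n\in I_k$, define
$$h_n(s)=t_k+\lambda_n(s-\rho_k^2),\qquad q_n(x)=h_n(|x|^2)-\tfrac34\lambda_n|x-c_n|^2 .$$
Then
$$\nabla q_n(x)=\lambda_n\big(\tfrac12x+\tfrac32c_n\big)=\lambda_n\big(\tfrac12x+\tfrac12x_n-x_{n+1}\big).$$
This gives the Hessian and property 1.

**Step 3: property 2.** By (8), $|x_n-c_n|^2\le\frac49\omega_k^2$. If $m\ne n$ and $m-n$ is even, then $n\notin\{m,m+1\}$, and (8) together with $\omega_{l+1}\sim\omega_l$ yields
$$|x_n-c_m|^2=\tfrac13|z_n-z_m|^2+\tfrac23|z_n-z_{m+1}|^2-\tfrac29|z_m-z_{m+1}|^2\ge\big(\tfrac79-o(1)\big)\omega^2 .$$
If $m-n$ is odd, then $x_n\cdot e$ and $c_m\cdot e$ have opposite signs. In that case $|x_n-c_m|\ge R/2$, and the same lower bound holds.

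Next, $\lambda_m\omega^2\ge(1-o(1))\lambda_n\omega_k^2$. This is clear for $m>n$. For $m<n$ it holds because $\lambda_m\omega_l^2$ is equivalent to a constant times $l^{\tau\alpha+2-2\tau}$, and this exponent is negative. Since $\delta_n=o(\omega_k)$, we obtain, for $x\in C_n$ and $m\ne n$,
$$\lambda_m|x-c_m|^2-\lambda_n|x-c_n|^2\ge\big(\tfrac13-o(1)\big)\lambda_n\omega_k^2.\tag{9}$$

Let $\Psi$ be the piecewise affine function on $[\rho_{k_0}^2,R^2)$ which interpolates the values $\Psi(\rho_k^2)=t_k$. Its slopes to the left and right of $\rho_k^2$ are $\lambda_{n_k}$ and $\lambda_{n_{k+1}}$. So $\Psi$ is convex and every $h_m$ is a supporting line of it. For $x\in C_n$ we have $\rho_{k-1}\le|x|\le\rho_{k+1}$, whence
$$h_m(|x|^2)-h_n(|x|^2)\le\Psi(|x|^2)-h_n(|x|^2)\le2R\delta_n(\lambda_{n_{k+1}}-\lambda_{n_k})=O(\lambda_n\delta_n/k).$$
By (7), this is $o(\lambda_n\omega_k^2)$. With (9), we conclude that $q_n-q_m\ge(\frac14-o(1))\lambda_n\omega_k^2>0$ on $C_n$.

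**Step 4: the size of $q_n$.** We have $t_{k+1}-t_k\asymp k^{\tau\alpha+1-\tau}$, and this exponent exceeds $-1$ because $\tau(1-\alpha)<3/2$. Hence $t_k\asymp k\omega_k\lambda_n$. In particular $t_k\to\infty$ and $t_k=o(\lambda_n)$.

On $C_n$ we have $|q_n-t_k|=O(\lambda_n(\delta_n+\omega_k^2))=o(t_k)$, so $\min_{C_n}q_n\to\infty$.

Since $|c_n|\le R$ and $|c_n|\to R$, we also have, uniformly in $x$,
$$q_n(x)/\lambda_n=\tfrac14|x|^2+\tfrac32\,x\cdot c_n-\tfrac74R^2+o(1).$$
For $|x|\le R/2$ this is at most $-\frac{15}{16}R^2+o(1)$. For $|x|\le2R$ and $|x\cdot e|\le R/20$, we have $|x\cdot c_n|\le R^2/20+R^2/25$, so it is at most $-\frac35R^2+o(1)$. Property 4 follows. ∎

#### 3.2.2 Proof of Lemma 3.2

For large $k$ we have $\Gamma_{k,k+\ell_k}\ge\frac12\sqrt{\gamma_k}$. On $G_k\cap N_k$, the bound $|S_{k,l}|\le4\Gamma_{k,l}$ therefore holds for all $l>k$.

Write $J=[a,b]$. Suppose that the path first leaves $J$ at a time $l>k$, say with $X_l>b$. Let $i\ge k$ be the least index such that $X_i,\dots,X_l$ all exceed $a_0-1$. None of these values comes from a truncation, and $u\ge4$ at each of them. So
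$$X_l\le X_i-4\Gamma_{i,l}+|S_{i,l}|.$$
If $i=k$, this gives $X_l\le X_k\le b$, a contradiction. If $i>k$, then $X_{i-1}\in[a,a_0-1]$, and so $X_{i-1}-\gamma_iu(X_{i-1})\le b-1$. On $G_k$ we get $X_l\le b-1+2\sqrt{\gamma_k}+\gamma_k\le b$, again a contradiction. This proves the first assertion.

If $X_k=X_0$, the case $i=k$ cannot arise, so $N_k$ is not needed. The argument also applies to the untruncated recursion (1) started from $X_0$ at time $k$. Take $J=[-a_0,a_0]$, which is calm from every large time and is contained in $K_j$ for large $j$. If the $j$-th truncation occurs at time $k$, then $k\ge j$, and on $G_k$ there is no further truncation. Since $G_k$ is independent of $\mathcal F_k$, (3) gives
$$\mathbb P(\sigma_\infty\ge j+1)\le Ce^{-cj^{1/4}}\,\mathbb P(\sigma_\infty\ge j)$$
for large $j$. Multiplying these inequalities proves the second assertion. This way of counting restarts is that of Andrieu, Moulines and Priouret (2005). ∎

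#### 3.2.3 Proof of Lemma 3.3

Write $D=D_n$. By Lemma 3.2, the event $\{\sup_k|X_k|>D\}$ is negligible. Put $\kappa=8\log(2D)/\log n$. By (H4),
$$D=n^{o(1)},\qquad\kappa\to0,\qquad\text{and}\quad\kappa D\to0\ \text{ if }\alpha=1.\tag{10}$$
We shall find many times at which an oscillation across the root is strongly unstable. Throughout, $n$ is large.

**Step 1: good levels.** For $M>0$, let
$$[a(M),b(M)]=\{x\in[-D,D]:|u(x)|\le M\},\qquad w(M)=b(M)-a(M).$$
For $M\ge n/2$ this interval contains $[-a_0,a_0]$. Every nonzero $x\in[-D,D]$ is an endpoint of the interval of level $|u(x)|$.

The function $\psi(t)=\log\max(w(e^t),1)$ is continuous and nondecreasing, with values in $[0,\log(2D)]$. Call $t$ *good* if
$$|\psi(t')-\psi(t)|\le\kappa|t'-t|\qquad\text{for all }t'.\tag{11}$$
By F. Riesz's rising sun lemma, applied to the right and to the left, the points that are not good have measure at most $2\log(2D)/\kappa=\frac14\log n$. Put $Q=\lceil(\log n)^2\rceil$. We can then pick $Q$ good points in $[\log n,2\log n]$ at mutual distances at least $1/Q$.

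To each chosen $t$ we attach
$$M=e^t,\qquad\bar\gamma=w(M)/M,\qquad J=[a(M/2),b(M/2)],$$
and the integer $m$ such that $\gamma_m\le\bar\gamma<\gamma_{m-1}$. Since $n^{-2}\le\bar\gamma\le2D/n$, we have $\sqrt n\le m\le Cn^4$. By (11), successive values of $\bar\gamma$ decrease by a factor of at least $e^{(1-\kappa)/Q}$. Successive times $m,m'$ thus satisfy $m'+1\ge m(1+\frac1{2Q})$. As $\ell_m=O(\sqrt m)$, the $Q$ deterministic windows $[m-1,m+3\ell_m]$ are disjoint and end before $n^5$.

In Steps 2 and 3 we fix one chosen $t$, and write $a,b,w$ for $a(M),b(M),w(M)$. All estimates are uniform in this choice.

**Step 2: $J$ is calm from time $m$.** Let $0<x\le b(M/2)$ and $M'=u(x)\le M/2$. If $w(M')\ge4$, then (11) gives
$$\bar\gamma M'=wM'/M\le w(M')(M'/M)^{1-\kappa}\le\tfrac34w(M')\le w(M')-1.$$
Hence $x-\bar\gamma u(x)\ge a(M')+1\ge a(M/2)+1$. If $w(M')<4$, then $x<4$ and $x-\bar\gamma u(x)\ge-\bar\gamma u(4)\ge-1$, which also suffices. Negative $x$ are treated in the same way. Since $\gamma_i\le\bar\gamma$ for $i>m$, the claim follows.

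**Step 3: the path is unlikely to avoid $J$.** Let $F$ be the event that $X_k\in[-D,D]\setminus J$ for all $m\le k\le m+\ell_m$. We show that
$$\mathbb P(F\mid\mathcal F_{m-1})\le2e^{-8}+o(1).\tag{12}$$

Work on $F\cap N_m$. No truncation occurs at the times $k$ just specified, because $X_0\in J$. Put $M_k=|u(X_k)|>M/2$. Put $v_k=X_k-b$ if $X_k>0$, and $v_k=X_k-a$ if $X_k<0$. By (11) and the inequality $|y^\kappa-1|\le2\kappa|y-1|$ for $y\ge1/2$,
$$|v_k|\le|w(M_k)-w|\le2\kappa\bar\gamma\,|M_k-M|.\tag{13}$$

Let $k=m+j$ with $0\le j<\ell_m$. Then $\gamma_{k+1}\ge\bar\gamma/2$, and on $N_m$ we have $|\gamma_{k+1}\xi_{k+1}|\le8(j+1)\gamma_m=o(1)$. Suppose that $X_k>0$; the other case is symmetric. Since $|M_k-M|\le M_k$,
$$X_{k+1}-b=v_k-\gamma_{k+1}M_k-\gamma_{k+1}\xi_{k+1}\le-\tfrac14\bar\gamma M_k+o(1)\le-\tfrac18w+o(1).$$
On the other hand, $b-b(M/2)\le\kappa w$ by (11), and $w\ge1$. So $X_{k+1}<b(M/2)$. As $X_{k+1}\notin J$, it follows that $X_{k+1}<0$.

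Using $b-a=\bar\gamma M$, we can now write
$$v_{k+1}=v_k-\gamma_{k+1}(M_k-M)+\zeta_k,\qquad\zeta_k=(\bar\gamma-\gamma_{k+1})M-\gamma_{k+1}\xi_{k+1},$$
where $|\zeta_k|\le C(j+1)(D/m+\gamma_m)$. By (13),
$$|v_{k+1}|\ge\Big(\frac1{4\kappa}-1\Big)|v_k|-|\zeta_k|,\qquad\text{and so}\qquad|v_k|\le8\kappa\big(|v_{k+1}|+|\zeta_k|\big).$$
Iterating backward from $|v_{m+\ell_m}|\le D$ gives
$$|v_m|\le(8\kappa)^{\ell_m}D+C\kappa\,(D/m+\gamma_m).$$
By (10) and $m\ge\sqrt n$, this deterministic bound is $o(\gamma_m)$.

Thus, on $F\cap N_m$, the point $X_{m-\frac12}=X_m$ lies within $o(\gamma_m)$ of $\{a,b\}$. Given $\mathcal F_{m-1}$, the variable $X_{m-\frac12}$ is Gaussian with standard deviation $\gamma_m$, so this has conditional probability $o(1)$. Together with (3), this proves (12).

**Step 4: repetition.** Call the window *successful* if, for some $k\in[m,m+\ell_m]$, either $|X_k|>D$, or $X_k\in J$ and $N_k$ holds. This event belongs to $\mathcal F_{m+3\ell_m}$.

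Apply (12), and then (3) at the first time $k\ge m$ at which $X_k\notin[-D,D]\setminus J$. Since $N_k$ is independent of $\mathcal F_k$, the window is successful with conditional probability at least $1/2$ given $\mathcal F_{m-1}$. The probability that all $Q$ windows fail is therefore at most $2^{-Q}$, which is negligible.

So, outside a negligible event, some window is successful, $\sup_k|X_k|\le D$, and $G_{\lceil\sqrt n\rceil}$ holds. By Step 2 and Lemma 3.2, the path then lies in the corresponding interval $J$ at all times $k\ge n^5$. On that interval, $|u|\le M/2\le n^2$. ∎

## 4 Conclusion

In dimension at least two, and without a bound on the growth of $u$, convergence in law of the normalized error cannot be improved to a rate of normal approximation or to a bound on any moment. Smoothness, strong convexity and Gaussian noise do not change this, and no choice of the compact sets made independently of $u$ does. The lower bound on the error probability holds for the averaged iterate as well. In dimension one, under (H1)–(H4), all moments converge with no growth assumption on $u$.

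## Appendix A. Some elementary results

The first result is a locally finite form of the regularized maximum; see Demailly (2012, Chapter I).

**Proposition A.1.** *Let $(g_j)_{j\ge0}$ be $C^\infty$ functions on $\mathbb R^d$ with $\nabla^2g_j\ge I$, and let $(B_j)_{j\ge0}$ be closed balls. Assume that:*

* *$g_j>g_l$ on $B_j$ whenever $l\ne j$;*
* *for each $l$, $g_j\ge g_l+1$ on $B_j$ for all but finitely many $j$;*
* *on each bounded set, $g_j\le g_0-1$ for all but finitely many $j$.*

*Then there is a $C^\infty$ function $f$ with $\nabla^2f\ge I$ and $f=g_j$ on $B_j$ for every $j$.*

*Proof.* For $l\neq j$ let $\mu_{jl}=\min_{B_j}(g_j-g_l)>0$. For fixed $j$, both $\mu_{jl}$ and $\mu_{lj}$ are at least $1$ for all but finitely many $l$. Hence
$$\eta_j=\tfrac13\inf_{l\ne j}\min(1,\mu_{jl},\mu_{lj})>0.$$
Let $U_j$ be independent random variables with smooth even densities supported in $[-\eta_j,\eta_j]$, and set
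$$f(x)=\mathbb E\sup_j\big(g_j(x)+U_j\big).$$
On a bounded open set only finitely many indices $j\le J$ matter. There $f=\Phi(g_0,\dots,g_J)$, where $\Phi$ is the convolution of the maximum function with a smooth compactly supported kernel. So $f$ is $C^\infty$.

The function $f(x)-|x|^2/2$ is an average of suprema of convex functions, and is therefore convex. On $B_j$ the supremum is always attained at the index $j$, since $\eta_j+\eta_l<\mu_{jl}$. As $\mathbb EU_j=0$, we get $f=g_j$ on $B_j$. ∎

**Proposition A.2.** *Let $d=1$ and assume (H2). For $k\ge0$ and $h,v>0$,*
$$\mathbb P\big(|S_{k,l}|>h+v\Gamma_{k,l}\text{ for some }l>k\big)\le2e^{-2hv/\gamma_{k+1}}.$$

*Proof.* Let $\theta=2v/\gamma_{k+1}$, so that $\frac\theta2\sum_{i=k+1}^l\gamma_i^2\le v\Gamma_{k,l}$. On the event in question, one of the two martingales
$$\exp\Big(\pm\theta S_{k,l}-\frac{\theta^2}2\sum_{i=k+1}^l\gamma_i^2\Big),\qquad l\ge k,$$
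exceeds $e^{\theta h}$. Both are positive with mean one, so Doob's maximal inequality gives the bound. ∎

## References

* C. Andrieu, É. Moulines and P. Priouret (2005). Stability of stochastic approximation under verifiable conditions. *SIAM J. Control Optim.* 44.
* J. Bolte and E. Pauwels (2020). Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999.
* V. Borkar, S. Chen, A. Devraj, I. Kontoyiannis and S. Meyn (2021). The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning. arXiv:2110.14427.
* H.-F. Chen (2002). *Stochastic Approximation and Its Applications*. Kluwer.
* H.-F. Chen and Y.-M. Zhu (1986). Stochastic approximation procedures with randomly varying truncations. *Scientia Sinica Ser. A* 29.
* J.-P. Demailly (2012). *Complex Analytic and Differential Geometry*. Online book.
* L. Gerencsér (1992). Rate of convergence of recursive estimators. *SIAM J. Control Optim.* 30.
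* N. Harvey, C. Liaw, Y. Plan and S. Randhawa (2019). Tight analyses for non-smooth stochastic gradient descent. *COLT*. arXiv:1812.05217.
* M. Hutzenthaler, A. Jentzen and P. Kloeden (2011). Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. *Proc. R. Soc. A* 467.
* S. T. Kong and R. Srikant (2026). Finite-sample Wasserstein error bounds and concentration inequalities for nonlinear stochastic approximation. arXiv:2602.02445.
* J. Lelong (2008). Almost sure convergence of randomly truncated stochastic algorithms under verifiable conditions. *Statist. Probab. Lett.* 78. arXiv:0706.0841.
* J. Lelong (2013). Asymptotic normality of randomly truncated stochastic algorithms. *ESAIM Probab. Stat.* 17. arXiv:1003.4183, whose numbering we follow.
* X. Li and W. B. Wu (2026). Gaussian limits for SGD without stationary moments. arXiv:2610.05599.
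* É. Moulines and F. Bach (2011). Non-asymptotic analysis of stochastic approximation algorithms for machine learning. *NIPS*.
* V. Patel and A. Berahas (2022). Gradient descent in the absence of global Lipschitz continuity of the gradients. arXiv:2210.02418.
* H. Robbins and S. Monro (1951). A stochastic approximation method. *Ann. Math. Statist.* 22.
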